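# Exact Scalarisation of Lexicographic Safety Objectives Needs Doubly Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning can handle a priority list of ω-regular objectives by folding it into one scalar reward with widely spread weights. We determine the spread that exact lexicographic optimality requires for $k$ plain safety objectives, in Markov decision processes (MDPs) whose only random events are fair coin tosses. There are such MDPs, of size polynomial in $k$, whose weights must span a ratio of $2^{2^{\Omega(k)}}$. No other reward that depends only on the observed labels does better. If it is correct for all such polynomial-size MDPs, it separates a fixed run that satisfies every objective from one that violates the last by at most $2^{-2^{\Omega(k)}}$ of its range. For $n$ states and arbitrarily many actions, with $n$ at least a constant multiple of $k$, the tight bound is $2^{\Theta(n2^k)}$. The lower bounds come from cancellation in a sum of exponentially many short fractions.

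## 1 Introduction

A reinforcement learner optimises one number, while a specification usually lists several requirements of unequal importance. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [5] reconcile the two for lexicographically ordered ω-regular objectives. Their reduction has three hyperparameters: a weight vector $f$, a continuation probability $\zeta$, and a discount factor $\gamma$. For every MDP, it is correct once the weights are spread widely enough and $\zeta$ and $\gamma$ are close enough to 1. In their case studies, consecutive weights differ by a factor of at most 20.

This paper asks how wide the spread has to be, and whether a better reward could avoid it. For rich objectives a doubly exponential answer would be no surprise, since a product of small counters can wait for an exponentially long sequence of heads. We therefore take objectives of the form "event $i$ never happens". With $n$ states, fair coins and $k$ such objectives, simple paths in the product have length less than $n(k+1)$. Every state that a pure positional strategy can reach is thus reached with probability at least $2^{-n(k+1)}$. One might expect weights with polynomially many digits to suffice. They do not.

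Consider a robot that first crosses rough ground, where it breaks a random subset of its safety rules through no fault of its own. A broken rule can be broken again for free, so each subset opens a different set of doors. (The robot in [5] behaves similarly: it heads for the charger only after it has met danger.) If the doors lie on a cycle, each subset gives a different geometric series, and hence a different denominator. With two rules, the four subsets might contribute

$$\frac{15}{16}+\frac{3}{15}+\frac{11}{14}+\frac{1}{13}=2+\frac1{7280}.$$

If an alternative route contributes exactly 2, the weights must resolve the remainder. With $m$ rules there are $2^m$ terms of $O(m)$ digits each, and we make them cancel to about $2^m$ binary places.

**Our Results.** All results concern exact lexicographic optimality, $k$ safety objectives, and fair-coin MDPs.

- For a single MDP of size polynomial in $k$, linear weights must span a ratio of $2^{2^{\Omega(k)}}$. With such weights, the reduction of [5] needs $1-\zeta$ and $1-\gamma$ to be doubly exponentially small (Theorem 1).
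- Every bounded payoff on label sequences that works for all these polynomial-size MDPs has a doubly exponentially small gap on a trivial decision. The payoff may use unbounded memory and any form of discounting (Theorem 1).
- For $n$ states and arbitrarily many actions, with $n$ at least a constant multiple of $k$, all these quantities are governed by $2^{\Theta(n2^k)}$. The reduction of [5] attains this bound, so it is optimal up to the constant in the exponent (Theorems 2 and 3).

**Our Approach.** A partial fraction expansion supplies the cancelling sum, and one loop in the MDP supplies the denominators. The numerators are too many to store. We let the agent state their digits, and use the priorities to make it tell the truth. To cover arbitrary payoffs, we construct two distributions over MDPs with opposite optimal decisions that no payoff can tell well apart.

**Related Work.** The reduction of [5] extends the single-objective reduction of [4]; see also [6]. It takes $f_i\ge(1+1/p_{\min})f_{i+1}$, where $p_{\min}$ is the least nonzero difference between the satisfaction probabilities of two positional strategies. We know of no earlier superpolynomial lower bound on the number of digits of the weights.

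Without a bound on the model, lexicographic preferences are known to have no scalar representation [13, 14]. For bounded fair-coin models they have one, and we measure its cost. Vector-valued learning [15] avoids weights and is outside our scope. A single ω-regular objective can be learned approximately with a number of samples polynomial in the size of the product and a recurrence time [9]. Our hard MDPs end in a sink after polynomially many expected steps.

Using the status of objectives as memory is the idea behind the PSPACE-hardness results in [3, 11], and replacing universal choices by coin tosses goes back to [10]. The identity in Section 3.1 is classical; Nair [8] used it to bound least common multiples. We also use the uniform division circuits of Hesse, Allender, and Barrington [7].

## 2 Preliminaries

**Markov Decision Processes.** Write $[k]=\{1,\dots,k\}$. An MDP has finitely many states, an initial state $s_0$, and finitely many actions at each state. Each state-action pair has a distribution over successors and a label $L(s,a)\subseteq[k]$. The MDP is *fair-coin* if all transition probabilities are $0$, $1/2$, or $1$. Strategies may use memory and randomisation. A run produces a word $w_0w_1\cdots$ of labels.

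**Lexicographic Safety Objectives.** Objective $i$ is $\mathsf G\neg i$: it is *violated* if $i$ occurs in a label. Let $p_i(\sigma)$ be the probability that strategy $\sigma$ satisfies it. A strategy is *lex-optimal* if it maximises $p(\sigma)=(p_1(\sigma),\dots,p_k(\sigma))$ lexicographically, with objective 1 the most important. Lex-optimal strategies exist [3].

A vector $f$ of positive weights is *suitable* for an MDP if the maximisers of $f\cdot p(\sigma)$ are exactly the lex-optimal strategies. We write $F=\sum_i f_i$.

**Payoffs.** A *payoff* is a measurable function $U:(2^{[k]})^\omega\to[0,1]$, and $U(\sigma)$ is its expectation under $\sigma$. After rescaling, this covers the bounded return of any reward machine that reads the labels and offers the agent no extra choices.

A payoff is *consistent* with an MDP if some lex-optimal strategy maximises it. It is *faithful* if it has a maximiser and every maximiser is lex-optimal. Our lower bounds assume only consistency. The *margin* of $U$ is

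$$\operatorname{mar}(U)=U(\emptyset^\omega)-U(\emptyset\,\{k\}\,\emptyset^\omega).$$

This is the whole incentive to choose correctly in an MDP with two options, one satisfying every objective and the other surely violating objective $k$.

**The Reduction of Hahn et al.** Objective $i$ is recognised by a two-state deterministic Büchi automaton whose transitions are accepting until $i$ is read. The reduction of [5] records which automata have taken an accepting transition. When the record is nonempty, the agent may *cash in* and clear it. With probability $1-\zeta$, the run then ends and pays the total weight of the recorded objectives. Payments are discounted by $\gamma$ per step. Here $0<\zeta<1$ and $0<\gamma\le1$.

We call $(f,\zeta,\gamma)$ *correct* for an MDP if all optimal pure positional strategies of the reduction induce lex-optimal strategies. Put $\lambda=\zeta\gamma$. Let $t_i(w)\in\{0,1,\dots,\infty\}$ be the first position of $w$ that contains $i$, and define

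$$U_{f,\lambda}(w)=\frac1F\sum_{i=1}^k f_i\bigl(1-\lambda^{t_i(w)}\bigr).$$

**Lemma 1.** *Every optimal strategy of the reduction induces a maximiser of $U_{f,\lambda}$. Hence correctness of $(f,\zeta,\gamma)$ implies consistency of $U_{f,\lambda}$, and is implied by its faithfulness.*

*Proof.* Fix a word and number the cash-ins from 0. Cash-in $j$ happens at time $j$ or later. It pays only for accepting transitions taken at time $j$ or later, and so only for objectives with $t_i>j$. The expected payment is therefore at most

$$(1-\zeta)\sum_{j\ge0}\lambda^j\sum_{i:\,t_i>j}f_i=\frac{(1-\zeta)F}{1-\lambda}\,U_{f,\lambda}(w).$$

Cashing in whenever possible attains this bound on every word. ∎

## 3 From Binomial Coefficients to Lower Bounds in Four Steps

Throughout this section, fix integers $m\ge2$ and $\ell\ge m+2$, and put

$$B=2^m,\qquad R=B\,2^\ell,\qquad \varepsilon=2^{-(\ell-m-1)(B-1)}.$$

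### 3.1 From Binomial Coefficients to a Tiny Remainder

For $0\le x<B$, let $D_x=2^\ell-x$ and $a_x=(-1)^{B-1-x}\binom{B-1}{x}$. Expanding $(B-1)!/\bigl(z(z-1)\cdots(z-B+1)\bigr)$ into partial fractions and setting $z=2^\ell$ gives

$$\sum_{x=0}^{B-1}\frac{a_x}{D_x}=\frac{(B-1)!}{D_0D_1\cdots D_{B-1}}=:\delta .$$

As $D_x>2^{\ell-1}$ and $(B-1)!\le B^{B-1}$, we have

$$0<\delta<2^{1-\ell}\varepsilon. \tag{1}$$

The numerators $a_x$ are long, so we reduce them. For an integer $r$ with $0<|r|\le R$, let $c_r(x)\in\{0,\dots,D_x-1\}$ be the residue of $ra_x$ modulo $D_x$. Define $\theta_r$ and the binary digits $\beta_r(x,j)$ by

$$\sum_{x=0}^{B-1}\frac{c_r(x)}{D_x}=\theta_r+r\delta,\qquad \frac{c_r(x)}{2^\ell}=\sum_{j=1}^{\ell}\beta_r(x,j)\,2^{-j}. \tag{2}$$

The example in the introduction is the case $m=2$, $\ell=4$, $r=1$.

**Lemma 2.** *Each $\theta_r$ is an integer between $0$ and $B$. Moreover, there is a random integer $\rho\in[R]$ such that, for every $x$, the residues $c_\rho(x)$ and $c_{-\rho}(x)$ have the same distribution. It satisfies $0<\mathbb E\theta_{-\rho}-\mathbb E\theta_\rho\le2R\delta$.*

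*Proof.* We have $\theta_r=\sum_x(c_r(x)-ra_x)/D_x$, a sum of integers. By (1), $|r|\delta<2B\,2^{-(B-1)}\le1$. The left side of the first equation in (2) lies in $[0,B)$, so $-1<\theta_r<B+1$.

Let $\rho=1+\sum_xu_x$, where the $u_x$ are independent and $u_x$ is uniform on $\{0,\dots,D_x-1\}$. Then $1\le\rho\le R$. Both $\rho$ and $-\rho$ are uniform modulo each $D_x$, and $c_r(x)$ depends only on $r$ modulo $D_x$. This proves the claim on distributions. Taking expectations in (2) now gives $\mathbb E\theta_{-\rho}-\mathbb E\theta_\rho=2\delta\,\mathbb E\rho$. ∎

### 3.2 From Remainders to MDPs

We describe a fair-coin MDP $\mathcal M_r$ as a program.

- A *toss* is a step with empty label and two equally likely successors.
- To *emit* $Y$ is to take a forced step with label $Y$.
- To *halt* is to enter a sink with empty label.
- To *fail* is to take a step with label $\{k-2\}$ and halt.

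Objectives $1,\dots,k-3$ are called *registers*.

The initial state has two actions, *left* and *right*, both with empty label. Each leads into its own copy, or *side*, of the following program. The initial action also makes the random decision in Step 1.

1. With probability $1/2$, emit $\{k\}$ if the side is left and $r>0$, emit $\emptyset$ otherwise, and halt.
2. Toss a coin. On heads, toss $m+2$ more coins to obtain a uniform $z\in\{0,\dots,4B-1\}$. Emit $\{k-1\}$ if the side is left and $z<\theta_r$, emit $\emptyset$ otherwise, and halt. On tails, continue.
3. For $i=1,\dots,m$, toss a bit $x_i$. If $x_i=1$, emit $\{i\}$. If $x_i=0$, emit a label specified in Section 3.3. Let $x=\sum_i x_i2^{i-1}$. The states do not remember $x$.
4. Toss until the first head, at most $\ell$ times. If it comes at toss $j$, go to state $o_j$. If there is none, halt.
5. At $o_j$, the agent chooses an action that *claims* a bit $b$. The action leads with probability $1/2$ to the loop $\Lambda_b$, and with probability $1/2$ to an *audit*.
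6. In $\Lambda_b$, toss until the first head, at most $\ell$ times.
   - If it comes at toss 1, *exit*: emit $\{k-1\}$ if the side is right and $b=1$, emit $\emptyset$ otherwise, and halt.
   - If it comes at toss $\ell+1-i$ with $i\in[m]$, go to *gate* $i$. There the agent either fails or *retries*. Retrying has label $\{i\}$ and restarts $\Lambda_b$.
   - In all other cases, fail.

Step 2 needs three states per toss to compare $z$ with $\theta_r$. Apart from the audits, $\mathcal M_r$ thus has $O(\ell)$ states. The two sides differ only in the final emissions of Steps 1, 2 and 6.

Registers will occur in labels in two ways. A *write* is a forced emission in Step 3 or in an audit. A *read* is an action for which the agent has an alternative with no register in its label. On every run, all writes will precede all reads. A strategy is *careful* if it almost surely reads only registers that have been written. For example, a careful strategy can retry at gate $i$ exactly when $x_i=1$.

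The actions at the states $o_j$, together with the audits, form the *oracle*. We require two properties of it.

- **(O1)** Audits are acyclic, end by halting, are the same on both sides, and never emit $k-1$ or $k$. The probability that a given register is written is the same for all strategies.
- **(O2)** For every $x$ and $j$, there is an action at $o_j$, the *true claim*, that claims $\beta_r(x,j)$ and whose label depends only on $x$. A careful strategy may take it. The least probability of failing in the audit under careful play is strictly smaller after the true claim than after any other action open to a careful strategy.

A strategy is *honest* if it is careful and almost surely makes true claims, minimises the probability of failing in the audit, and retries at gate $i$ whenever $x_i=1$.

**Lemma 3.** *The honest strategies are exactly those that lexicographically maximise $(p_1,\dots,p_{k-2})$. An honest strategy has*

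$$p_{k-1}=1-\frac{\theta_r}{16B}\ \text{ if it goes left},\qquad p_{k-1}=1-\frac{\theta_r+r\delta}{16B}\ \text{ if it goes right}.$$

*Hence the lex-optimal strategies are the honest ones that go left if $r>0$, and right if $r<0$.*

*Proof.* A register is violated if it is written, or if it is read without having been written. By (O1), the probability of the first event does not depend on the strategy. Careful strategies therefore maximise all of $p_1,\dots,p_{k-3}$ simultaneously, and every other strategy loses in some component.

Now consider objective $k-2$ under careful play. It is violated by failing in an audit or in a loop. The claim does not affect the probability of entering either, and the two loops have the same failures. So the two risks are minimised separately. Property (O2) deals with the audit.

A round of the loop exits with probability $1/2$. It reaches a gate where retrying is allowed with probability $\sum_{i:x_i=1}2^{i-1-\ell}=x/2^\ell$. The loop almost surely ends, and it fails unless it exits. The probability of exiting is at most

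$$\frac12\sum_{t\ge0}\Bigl(\frac{x}{2^\ell}\Bigr)^t=\frac{2^{\ell-1}}{D_x},$$

with equality exactly when the agent almost surely takes every allowed retry. This proves the first claim.

On the left, objective $k-1$ is violated only in Step 2, with probability $\frac14\cdot\frac{\theta_r}{4B}$. On the right, it is violated only on exiting $\Lambda_1$. Under honest play, this has probability

$$\frac14\sum_x\frac1B\sum_j2^{-j}\beta_r(x,j)\cdot\frac12\cdot\frac{2^{\ell-1}}{D_x}=\frac1{16B}\sum_x\frac{c_r(x)}{D_x}.$$

Equation (2) completes the proof. ∎

### 3.3 From Tables and Circuits to Oracles

We give two oracles. The first uses few states and objectives, but many actions. The second has polynomial size.

**Lemma 4 (table oracle).** *For $k=m+3$, there is an oracle with which $\mathcal M_r$ has $O(\ell)$ states.*

*Proof.* In Step 3, emit $\emptyset$ when $x_i=0$. The written registers then form the set $X=\{i:x_i=1\}$.

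At $o_j$, offer one action for each $Y\subseteq[m]$. It has label $Y$ and claims $\beta_r(y,j)$, where $y=\sum_{i\in Y}2^{i-1}$. Its audit tosses $|Y|$ coins, fails if none shows heads, and halts otherwise. All audits on a side share one chain of $m+1$ states.

Property (O1) is immediate. A careful strategy may choose exactly the sets $Y\subseteq X$, and then fails the audit with probability $2^{-|Y|}$. The unique minimum is at $Y=X$, which gives (O2). ∎

For the second oracle, the truth of a claim must be checkable with only $O(m)$ stored bits. We use the following published results.

**Fact.** Iterated multiplication and division with remainder of binary integers are computable in Dlogtime-uniform $\mathrm{TC}^0$ [7]. Functions in this class are closed under composition. Every language in it is decided in time $O(\log N)$, on inputs of length $N$, by an alternating Turing machine with random access to its input [2, 12].

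**Lemma 5.** *There is an even constant $\kappa$ with the following property. Let $\ell=m+2$ and $t=\kappa m$. For all $r$, $j$ and $b$, there is a Boolean circuit $C$ of size $m^{O(1)}$ such that, for all $x$,*

$$\beta_r(x,j)=b\iff\exists y_1\forall y_2\cdots\exists y_{t-1}\forall y_t\;C(x,y_1,\dots,y_t).$$

*Proof.* Consider the language of words $1^B0\langle x,r,j,b\rangle$ with $\beta_r(x,j)=b$, where the tuple is written in binary with $O(m)$ bits. These words have length $\Theta(B)$.

The number $\binom{B-1}{x}$ is the quotient of $\prod_{i=1}^x(B-i)$ by $\prod_{i=1}^x i$. One more multiplication, a division with remainder, and a sign correction yield $c_r(x)$. The language is thus in uniform $\mathrm{TC}^0$. By the Fact, an alternating machine with binary branching decides it in $O(m)$ steps.

Introduce one existential and one universal variable for each step, and let the machine use the one that matches its current state. With $r,j,b$ fixed, a circuit of size $m^{O(1)}$ simulates the resulting computation. It answers each query to the padded input from the address and $x$. ∎

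Storing the quantified bits needs care. If the agent wrote its choices directly, it would simply pick the less important register. We therefore split each bit into two random shares.

**Lemma 6 (circuit oracle).** *For $\ell=m+2$ and $k\ge(2+4\kappa)m+3$, there is an oracle with which $\mathcal M_r$ has $m^{O(1)}$ states and at most two actions per state.*

*Proof.* A *cell* is a pair of registers, one for each Boolean value. Writing a value to a cell emits the corresponding register. In Step 3, emit $\{m+i\}$ when $x_i=0$, so that registers $i$ and $m+i$ form a cell holding $x_i$. Reserve two further cells for each of $y_1,\dots,y_t$. Any remaining registers are unused.

At $o_j$, offer two actions with empty label, claiming 0 and 1. The audit of claim $b$ uses the circuit $C$ from Lemma 5 and has two phases.

First, it processes $y_1,\dots,y_t$ in order. The value $v$ of a variable is chosen by the agent if the variable is existential, and by a toss if it is universal. The audit then tosses a bit $u$, and writes $u$ to the variable's first cell and $u\oplus v$ to its second. Whatever $v$ is, each of the four registers is written with probability $1/2$. The probability of entering an audit does not depend on the strategy, so neither does the probability of writing any register.

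Second, the audit evaluates $C$. Replace each variable by the exclusive or of its cells. Rewrite the result, with polynomial overhead, as a circuit of binary AND and OR gates over literals of the form "this cell holds this value". Starting from the output, the agent picks an input at each OR gate, and a toss picks one at each AND gate. At a literal, the agent either fails, or reads the literal's register and halts. Property (O1) holds.

A careful strategy can avoid failing at a literal exactly when the literal is true. By induction over the gates and then over the quantifiers, the least probability of failing is zero if the quantified formula is true, and positive otherwise. This gives (O2). Each side has $2\ell$ audits, all of polynomial size. ∎

### 3.4 From MDPs to Rewards

Fix either oracle, and use it for all $r$. For a strategy that goes to one side, its *mirror image* goes to the other side and then makes the same decisions. Mirroring preserves honesty.

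**Lemma 7.** *If a payoff $U$ is consistent with $\mathcal M_r$ for all $0<|r|\le R$, then $\operatorname{mar}(U)<\varepsilon/2$.*

*Proof.* In $\mathcal M_r$, take a lex-optimal strategy that maximises $U$. Among it and its mirror image, let $\sigma_r^{L}$ be the one that goes left and $\sigma_r^{R}$ the other. Put $\Delta_r=U(\sigma_r^L)-U(\sigma_r^R)$. By Lemma 3, $\Delta_r\ge0$ for $r>0$, and $\Delta_r\le0$ for $r<0$.

Couple the two strategies by giving them the same random outcomes. Their words can differ in only three cases. In particular, runs that enter an audit contribute nothing to $\Delta_r$.

*Runs that halt in Step 1* contribute $-\operatorname{mar}(U)/2$ if $r>0$, and 0 otherwise.

*Runs that halt in Step 2* contribute $\tau\theta_r/(16B)$, where

$$\tau=U(\emptyset^{m+4}\{k-1\}\emptyset^\omega)-U(\emptyset^\omega)\in[-1,1].$$

*Runs that exit $\Lambda_1$* remain. Let $P_{x,j}(v)$ be the probability, under honest play, that the run draws $x$ and $j$, enters a loop, and exits it, with $v$ the word emitted before the exit step. Honesty fixes every decision on such runs, the label of the true claim depends only on $x$, and both loops have the same labels before the exit. Hence $P_{x,j}$ does not depend on $r$. These runs contribute

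$$G_r=\sum_{x,j}\beta_r(x,j)\,h(x,j),\qquad h(x,j)=\sum_vP_{x,j}(v)\bigl(U(v\,\emptyset^\omega)-U(v\,\{k-1\}\,\emptyset^\omega)\bigr).$$

Now take $\rho$ from Lemma 2. The digit $\beta_r(x,j)$ is a function of $c_r(x)$, so $\mathbb EG_\rho=\mathbb EG_{-\rho}$. Therefore

$$0\le\mathbb E\Delta_\rho-\mathbb E\Delta_{-\rho}=-\frac{\operatorname{mar}(U)}2+\frac{\tau\,(\mathbb E\theta_\rho-\mathbb E\theta_{-\rho})}{16B}\le-\frac{\operatorname{mar}(U)}2+\frac{2R\delta}{16B}.$$

With (1), this gives $\operatorname{mar}(U)\le2^{\ell-2}\delta<\varepsilon/2$. ∎

To extract bounds on the hyperparameters, we add two deterministic MDPs of constant size. Each offers one choice between two words, of which the first is lexicographically better:

$$\mathcal T_1:\ \ \{k\}\,\emptyset^\omega\ \text{ or }\ \{1\}\,\emptyset^\omega,\qquad\qquad \mathcal T_2:\ \ [k-1]\,\emptyset^\omega\ \text{ or }\ \emptyset\,[k]\,\emptyset^\omega.$$

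Let $\mathcal M^*$ toss a coin and then run either $\mathcal M_1$ or $\mathcal T_2$.

**Lemma 8.**

1. *If $(f,\zeta,\gamma)$ is correct for $\mathcal T_1$, $\mathcal T_2$, and all $\mathcal M_r$, then $f_k/F<\varepsilon$ and $1-\zeta\gamma<\varepsilon$.*
2. *If $f$ is suitable for $\mathcal M^*$, then $f_k/f_{k-1}<\varepsilon$. If in addition $(f,\zeta,\gamma)$ is correct for $\mathcal M^*$, then $1-\zeta\gamma<\varepsilon$.*

*Proof.* (1) By Lemma 1, $U_{f,\lambda}$ is consistent with all these MDPs. Consistency with $\mathcal T_1$ gives $f_k\le f_1$, so $f_k/F\le1/2$. The two words of $\mathcal T_2$ have payoffs $f_k/F$ and $1-\lambda$, so

$$1-\lambda\le f_k/F. \tag{3}$$

In particular, $\lambda\ge1/2$. The margin of $U_{f,\lambda}$ is $\lambda f_k/F$. Lemma 7 thus gives $f_k/F<\varepsilon$, and (3) gives the bound on $1-\lambda$.

(2) A lex-optimal strategy goes left in $\mathcal M_1$. Within $\mathcal M_1$, mirroring it loses $\delta/(16B)$ on objective $k-1$, gains $1/2$ on objective $k$, and changes nothing else. Suitability therefore requires $f_{k-1}\delta/(16B)\ge f_k/2$, so $f_k/f_{k-1}\le\delta/(8B)<\varepsilon$.

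Finally, $U_{f,\lambda}(\emptyset w)=1-\lambda+\lambda U_{f,\lambda}(w)$. The initial toss thus does not affect the comparison in $\mathcal T_2$, and correctness again implies (3). ∎

### 3.5 The Lower Bounds

**Theorem 1.** *There are constants $a,c>0$ such that the following holds for all sufficiently large $k$. Let $\mathcal C$ be the class of fair-coin MDPs with $k$ safety objectives, at most $k^a$ states, and at most two actions per state, that halt within $k^a$ expected steps under every strategy. Let $W=2^{2^{ck}}$.*

- ***(a)** Every payoff consistent with all MDPs in $\mathcal C$ has margin less than $1/W$.*
- ***(b)** If $(f,\zeta,\gamma)$ is correct for all MDPs in $\mathcal C$, then $F/f_k>W$, and both $1-\zeta$ and $1-\gamma$ are less than $1/W$.*
- ***(c)** There is a single MDP in $\mathcal C$ for which every suitable $f$ has $f_{k-1}/f_k>W$. For every such $f$, the reduction is correct for this MDP only if both $1-\zeta$ and $1-\gamma$ are less than $1/W$.*

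*Proof.* Use the circuit oracle with $m=\lfloor(k-3)/(2+4\kappa)\rfloor$ and $\ell=m+2$. Then $1/\varepsilon=2^{2^m-1}\ge W$ for a small enough $c$. The MDPs $\mathcal M_r$, $\mathcal M^*$, $\mathcal T_1$ and $\mathcal T_2$ have polynomial size. Their only cycles, apart from the sink, are the loops, which exit with probability $1/2$ in each round. So they belong to $\mathcal C$ for a large enough $a$. Apply Lemmas 7 and 8, noting that $\zeta,\gamma\ge\zeta\gamma$. ∎

**Theorem 2.** *There are constants $C,c>0$ such that the following holds for all $k\ge5$ and $n\ge Ck$. Statements (a)–(c) of Theorem 1 hold with $W=2^{cn2^k}$ for the class of fair-coin MDPs with $k$ safety objectives, at most $n$ states, and any number of actions.*

*Proof.* Use the table oracle with $m=k-3$. All the MDPs involved have at most $C_0\ell$ states, for an absolute constant $C_0$. Take $C=2C_0$ and $\ell=\lfloor n/C_0\rfloor$, so that $\ell\ge2m+2$. Then $\log_2(1/\varepsilon)\ge\ell B/4=\Omega(n2^k)$. Apply Lemmas 7 and 8. ∎

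The construction also shows that optimal values can be exponentially long. In $\mathcal M_{-1}$, the optimal $p_{k-1}$ differs from a multiple of $1/(16B)$ by exactly $\delta/(16B)$, so its denominator is at least $1/\delta$. With the circuit oracle, this is a number of $2^{\Omega(k)}$ digits in an MDP of polynomial size.

## 4 A Matching Upper Bound

The argument in this section is a standard determinant bound. Applying it to one objective at a time keeps the exponent at $O(n2^k)$.

**Theorem 3.** *Let $N=n2^k$, $f_k=1$, and $f_i=2^{n2^i+2}f_{i+1}$ for $i<k$. Suppose that $1-\zeta\gamma\le2^{-6N}$. Then $F\le2^{2N-1}$, and $U_{f,\zeta\gamma}$ has margin at least $2^{-2N}$. For every fair-coin MDP with $k$ safety objectives and at most $n$ states, $f$ is suitable, $U_{f,\zeta\gamma}$ is faithful, and $(f,\zeta,\gamma)$ is correct.*

*Proof.* We have $F\le2f_1=2^{N-2n+2k-1}\le2^{2N-1}$, and the margin is $\lambda/F\ge2^{-2N}$.

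Work in the product with states $(s,X)$, where $X$ is the set of objectives violated so far. Let $V(s,X)$ be the lexicographically optimal vector from $(s,X)$, with $V_i=0$ for $i\in X$. By [3], a single pure positional strategy of the product attains these vectors from all its states.

*Denominators.* The first $i$ components of $V$ are optimal for the first $i$ objectives. They are therefore attained by a positional strategy on the states $(s,X\cap[i])$. So $1-V_i$ consists of reachability probabilities in a Markov chain with at most $n2^{i-1}$ non-target states.

Delete the states of probability zero and multiply the usual linear system by 2. The resulting matrix is nonsingular and integral, and its rows have absolute sum at most 4. By Cramer's rule and Hadamard's inequality, all values of $V_i$ have a common denominator $q_i\le2^{n2^i}$.

*Losses.* The *loss* of an action at $(s,X)$ is $A=V(s,X)-\mathbb E\,V(s',X')$, where $(s',X')$ is the successor. It is lexicographically nonnegative, and $A_i$ is a multiple of $1/(2q_i)$ in $[-1,1]$. If the first nonzero entry has index $i<k$, then

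$$f\cdot A\ge\frac{f_i}{2q_i}-\sum_{j>i}f_j\ge2f_{i+1}-\sum_{j>i}f_j\ge1.$$

If it has index $k$, then $f\cdot A\ge1/(2q_k)$. Hence

$$A\ne0\quad\text{implies}\quad f\cdot A\ge2^{-N-1}. \tag{4}$$

*Suitability.* Under any strategy $\sigma$, the run almost surely ends up in an end-component of the product [1]. There $X$ is constant and the agent could stay forever, so $V(s,X)$ is the indicator vector of $[k]\setminus X$. By bounded convergence, $\mathbb E\,V(s_t,X_t)\to p(\sigma)$.

Thus $V(s_0,\emptyset)-p(\sigma)$ is the sum of the expected losses over all steps. If $\sigma$ almost surely takes only actions of loss zero, it is lex-optimal. Otherwise, (4) gives $f\cdot p(\sigma)<f\cdot V(s_0,\emptyset)$. So $f$ is suitable.

*Faithfulness.* The payoff $U_{f,\lambda}$ is the $\lambda$-discounted sum of the rewards $(1-\lambda)\sum_{i\notin X'}f_i/F$. Let $J$ be its optimal value function on the product. A pure positional strategy attains $J$, and every maximiser almost surely takes only actions that attain the Bellman equation. We have

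$$\mathbf 1[t_i=\infty]\ \le\ 1-\lambda^{t_i}\ \le\ \mathbf 1[t_i=\infty]+(1-\lambda)\,t_i\,\mathbf 1[t_i<\infty].$$

Under a pure positional strategy, a violation that is still possible happens within $N$ steps with probability at least $2^{-N}$. Hence $\mathbb E\bigl[t_i\mathbf 1[t_i<\infty]\bigr]\le N2^N$, and at every product state

$$f\cdot V/F\ \le\ J\ \le\ f\cdot V/F+(1-\lambda)N2^N.$$

An action that attains the Bellman equation satisfies $J(s,X)\le(1-\lambda)+\mathbb E\,J(s',X')$. Its loss therefore satisfies

$$f\cdot A\le F(1-\lambda)(1+N2^N)\le2^{-2N-1}.$$

By (4), the loss is zero. Every maximiser is thus lex-optimal, and Lemma 1 gives correctness. ∎

## 5 Conclusion

For $k$ safety objectives and fair-coin MDPs with $n\ge Ck$ states, exact scalarisation costs $2^{\Theta(n2^k)}$ in the spread of the weights and in the discount horizon. The reduction of Hahn et al. attains this order, and no payoff on label sequences has a margin of better order. The cost remains doubly exponential in $k$ when the MDP has polynomial size, two actions per state, and polynomial expected running time.

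The bounds concern exact optimality. A learner that accepts a doubly exponentially small loss on a more important objective is not subject to them. The bound for arbitrary payoffs also leaves two kinds of reward open: those that observe states and actions, and those that give the agent choices beyond the cash-in of [5]. We do not know whether either can achieve a singly exponential margin on all polynomial-size MDPs.
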